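# The Cost Of Not Knowing The Radius Curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

In regression, the fraction of gross errors may vary with the regressor. It is then a function, the radius curve. We determine, among all estimators, what it costs not to know this function. The errors are normal under symmetric contamination of fixed size, the curves are measurable and bounded away from one, and the regressor law is known. The regression class may be any compact star-shaped set that satisfies a third moment condition and whose Gaussian minimax risk vanishes at a nondegenerate rate. This covers bounded linear and sparse classes, and Hölder balls of every order.

Over each convex set of curves, the minimax mean square error is asymptotically that of a white noise model whose local precision is Huber's least Fisher information along a least favorable curve. A single estimator attains it for the $L_1$-, $L_2$- and $L_\infty$-balls of curves of all radii. Thus the radius costs nothing.

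The curve itself has a price. Let the regressor law be atomless, and let only the range $[s_l,s_u]$ of the curve be known. Then $n$ observations are worth, in the minimax sense, $n/\bar e$ observations with known curve, where $\bar e$ is the largest ratio of chord to graph of Huber's information. This factor is the same for all the classes. It equals 1.051, 1.145 and 1.414 for contamination of up to 10%, 25% and 50%.

*Key Words and Phrases:* Symmetric contamination; conditional regression neighborhoods; radius curve; least favorable radius; inefficiency; white noise; exact minimax constants; calibration; mutual information.

*AMS/MSC classification:* 62F35, 62G35, 62G08, 62C20.

## 1 Introduction and Summary

### 1.1 The Radius Of A Neighborhood

is seldom known. Rieder, Kohl and Ruckdeschel (2006), RKR in the sequel, ask how much is lost on this account. They divide the maximum risk of an estimator by the minimax risk for known radius, and minimize the largest such ratio. For normal location the loss is 18.1%, both under Huber's (1964) symmetric contamination and on shrinking neighborhoods. The same number returns in regression: exactly for one neighborhood system, and in the limit of increasing dimension for another. RKR infer that it does not pay to estimate the radius.

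Their answer is subject to three restrictions. The estimators are M-estimates or asymptotically linear, with fixed tuning. The dimension stays fixed while the sample size grows. And the unknown is one number, although the regression neighborhoods of Huber (1983) and Bickel (1984) are indexed by a function.

### 1.2 In This Paper

these restrictions are removed for symmetric contamination of fixed size. Given the regressor $x$, the error has the law

$$(1-s(x))\,\Phi+s(x)\,H_x$$

with $s(x)\le\bar s<1$ and $H_x$ symmetric. No continuity in $x$ is required, and both $s$ and $H$ may be chosen with knowledge of the regression function. All estimators compete. The regression class may change with the sample size; it has to satisfy conditions (A1)–(A3) of Subsection 2.1.4.

### 1.3 Three Results

hold under these conditions. Let $J(s)$ be the least Fisher information at contamination $s$.

(i) *Huber's minimax principle is valid for every such class.* Over a convex set of curves, the minimax risk is asymptotically the largest Gaussian minimax risk with local precision $nJ(s(x))$ (Theorem 2.1). The error law enters only through the one-dimensional location problem.

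(ii) *The radius is free.* One estimator is asymptotically minimax for all balls $\|s\|_\alpha\le r$, where $\alpha=1,2,\infty$ and $r\le\bar s$ (Theorem 2.2). In this model the loss found by RKR is a price of fixed tuning.

(iii) *The curve is not free.* For atomless regressors, ignorance of the curve has an explicit sample size inefficiency, which does not depend on the class (Theorem 2.3). As in RKR, a least favorable radius equalizes two boundary values. Here the bound applies to all estimators.

**Remark 1.1** Asymmetric contamination, including the shrinking neighborhoods of RKR, is not treated. Neither are contaminated regressors, nor a dimension proportional to the sample size. Our estimators come from a minimax theorem, and no efficient algorithm is claimed. ////

### 1.4 Comparison With Earlier Work

Adaptation to one unknown error law in fixed dimension is classical (Stone 1975, Bickel 1982), as is adaptation to a smooth variance function (Carroll 1982). These results hold at fixed distributions. On the neighborhoods above, the conditional error law cannot be estimated uniformly. Least favorable radius curves in fixed dimension are due to Huber (1983); confer also Rieder (1987, 1994).

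Gaussian approximations of regression experiments were obtained by Brown and Low (1996) and, for general errors, by Grama and Nussbaum (2002). They assume a known error law and smoothness above $1/2$. Chichignoud and Lederer (2014) tune local M-estimates for pointwise estimation under heteroscedasticity. For star-shaped classes, Prasadan and Neykov (2024) and Li and Neykov (2026) give risk bounds up to unspecified constants. Guo et al. (2024) find the sharp constant of sparse regression with normal design and errors. For M-estimates in proportional dimension, confer Donoho and Montanari (2015) and Bellec and Koriyama (2023).

### 1.5 Calibration

replaces estimation in our proof. A clipped residual responds to the signal with a slope and a variance that depend on $H_x$ and cannot be learned. We forecast the error law from the past *absolute* residuals and use the score function of the forecast. The forecasts may be wrong at every $x$, but they are right on average against all products of two functions from a local net. Given the absolute residuals, the signs then act like a white noise observation.

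Several ingredients are borrowed. That Bayesian forecasts are calibrated is due to Dawid (1982). The passage to arbitrary opponents by a minimax theorem is Hart's argument, reported by Foster and Vohra (1998); for calibration against a class of tests confer Hébert-Johnson et al. (2018). Lindeberg comparisons of free energies and mutual informations follow Carmona and Hu (2006), Korada and Montanari (2011), and Krzakala, Xu and Zdeborová (2016). Our removal of side information is a variant of the pinning argument of Montanari (2008). The preliminary estimator is a T-estimator in the sense of Birgé (2006).

Section 2 states the results, and Section 3 specializes them. The proofs are in Section 4, and some numbers in Section 5.

## 2 General Concept

### 2.1 Setup

#### 2.1.1 Model

Let $(\mathcal X,K)$ be a standard Borel probability space, $\|\cdot\|$ the norm of $L_2(K)$, and $\Theta\subset L_2(K)$ compact. Both $K$ and $\Theta$ are known and may depend on $n$. We observe $n$ i.i.d. pairs $(x_i,y_i)$ with

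$$x_i\sim K,\qquad y_i=\theta(x_i)+u_i,\qquad \mathcal L(u_i\mid x_i=x)=F_x \tag{2.1}$$

Here $\theta\in\Theta$, and $F=(F_x)$ is a Markov kernel of laws symmetric about zero. We write $F_x[h]=\int h\,dF_x$, and $\mathcal I$ for Fisher information of location. For a kernel, $F[h]$ and $\mathcal I(F)$ are functions of $x$.

#### 2.1.2 Neighborhoods

(a) Fix $\bar s<1$. A *radius curve* is a measurable function $s\colon\mathcal X\to[0,\bar s]$. The neighborhood $\mathcal U(s)$ consists of the symmetric kernels with $F_x\ge(1-s(x))\Phi$ for all $x$. For a set $\mathcal S$ of curves, put $\mathcal U(\mathcal S)=\bigcup_{s\in\mathcal S}\mathcal U(s)$. This set is convex if $\mathcal S$ is. The main examples are

$$\mathcal S_{\alpha,r}=\{s:\|s\|_{L_\alpha(K)}\le r\},\qquad \alpha=1,2,\infty,\quad 0\le r\le\bar s$$

(b) Fix $C_0\ge1$. A symmetric kernel is *smooth* if each $F_x$ has a positive $C^3$ density $f_x$ with

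$$|f_x^{(q)}|\le C_0f_x\quad(q=1,2,3),\qquad F_x([-C_0,C_0])\ge1/C_0 \tag{2.2}$$

The smooth kernels form a convex set. Their scores $-f_x'/f_x$ are uniformly bounded, together with two derivatives. Their Fisher informations are bounded away from $0$ and $\infty$.

#### 2.1.3 Least information

Let $\psi_c(u)=(-c)\vee u\wedge c$, and put

$$A(c)=\Phi[2\psi_c'-\psi_c^2],\qquad J_c(s)=(1-s)A(c)-sc^2 \tag{2.3}$$

For $s\in(0,1)$, define $c=c(s)$ by $2\varphi(c)/c-2\Phi(-c)=s/(1-s)$, and let $c(0)=\infty$. By Huber (1964), Fisher information is minimized among the laws $\ge(1-s)\Phi$ by the law $F^s$ with density $(1-s)\varphi(0)\exp(-\int_0^u\psi_c)$. The minimum is

$$J(s)=F^s([-c,c])=(1-s)(2\Phi(c)-1)$$

Differentiation of (2.3) in $c$ shows that $J=\sup_cJ_c$. The function $J$ is continuous, decreasing and strictly convex, and $J_{c(s)}$ is its tangent at $s>0$.

#### 2.1.4 Risks and assumptions

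For a set $\mathcal U$ of kernels, let

$$\operatorname{maxMSE}_n(T,\mathcal U)=\sup_{\theta\in\Theta,\,F\in\mathcal U}\mathrm E\|T-\theta\|^2,\qquad R_n(\mathcal U)=\inf_T\operatorname{maxMSE}_n(T,\mathcal U)$$

where $T$ ranges over all estimators. In these symbols, $\mathcal S$ and $s$ stand for $\mathcal U(\mathcal S)$ and $\mathcal U(s)$.

Let $\lambda\ge0$ be a bounded function on $\mathcal X$. A *white noise observation* of $\theta$ with *precision* $\lambda$ is a Gaussian process $Y(g)$, $g\in L_2(K)$, with means $\int g\theta\lambda\,dK$ and covariances $\int g_1g_2\lambda\,dK$. Its log-likelihood is $Y(\theta)-\frac12\int\theta^2\lambda\,dK$, and the precisions of independent observations add. Let $G(\lambda)$ be the minimax risk over $\Theta$ in this experiment, for the loss $\|T-\theta\|^2$. Put $\rho=G(n)$.

Throughout we assume:

**(A1)** $\Theta$ is star-shaped about one of its points.

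**(A2)** There is a bounded increasing function $w$ with $w(0+)=0$, not depending on $n$, such that $\int|d|^3dK\le w(\|d\|)\,\|d\|^2$ for all $d\in\Theta-\Theta$.

**(A3)** $\rho\to0$, $\ \liminf_n n\rho>0$, and $\ \lim_{t\to\infty}\limsup_n G(tn)/G(n)=0$.

### 2.2 Unknown Curve

Let $0\le s_l<s_u\le\bar s$, and let $\bar J$ be the affine function that agrees with $J$ at $s_l$ and $s_u$. Define

$$\bar e=\max_{s_l\le s\le s_u}\ \bar J(s)/J(s) \tag{2.4}$$

The maximum is attained at an interior point $s_0$, the *least favorable radius*. The line $\bar J/\bar e$ supports $J$ at $s_0$. Hence, with $c_0=c(s_0)$,

$$J_{c_0}=\bar J/\bar e\ \ge\ J/\bar e\ \text{ on }[s_l,s_u],\qquad \frac{J(s_l)}{J_{c_0}(s_l)}=\frac{J(s_u)}{J_{c_0}(s_u)}=\bar e \tag{2.5}$$

### 2.3 Theoretical Results

**Theorem 2.1** *Assume* (A1)–(A3).

(a) *Uniformly over all nonempty convex sets $\mathcal S$ of radius curves,*

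$$R_n(\mathcal S)=(1+o(1))\,\sup_{s\in\mathcal S}G\big(nJ(s)\big)$$

(b) *Uniformly over all nonempty convex sets $\mathcal U$ of smooth kernels,*

$$R_n(\mathcal U)=(1+o(1))\,\sup_{F\in\mathcal U}G\big(n\mathcal I(F)\big)$$

**Theorem 2.2** *Assume* (A1)–(A3). *There are estimators $T_n$, depending on neither $\alpha$ nor $r$, such that*

$$\max_{\alpha=1,2,\infty}\ \sup_{0\le r\le\bar s}\ \frac{\operatorname{maxMSE}_n(T_n,\mathcal S_{\alpha,r})}{R_n(\mathcal S_{\alpha,r})}\longrightarrow1$$

*The same holds for any fixed finite number of nested families of convex sets of radius curves.*

**Theorem 2.3** *Assume* (A1)–(A3), *and let $K$ be atomless. Let $s$ range over all curves with values in $[s_l,s_u]$.*

(a) *With $n'=\lfloor n/\bar e\rfloor$, and the same $K$ and $\Theta$ in numerator and denominator,*

$$\inf_T\,\sup_s\ \frac{\operatorname{maxMSE}_n(T,s)}{R_{n'}(s)}\longrightarrow1$$

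(b) *At equal sample sizes,*

$$\limsup_n\ \inf_T\,\sup_s\ \frac{\operatorname{maxMSE}_n(T,s)}{R_n(s)}\le\bar e$$

*If $G(an)/G(n)\to1/a$ for every $a>0$, the limit exists and equals $\bar e$.*

## 3 Evaluation In Particular Models

### 3.1 Linear Regression

Let $\theta(x)=x'\beta$, where $\mathrm E\,xx'=\mathbb I$ and $\mathrm E|x'\beta|^3\le\kappa|\beta|^3$ for all $\beta$, with $\kappa$ fixed. Every compact star-shaped subset of the unit ball satisfies (A1), and (A2) with $w(t)=\kappa(t\wedge2)$.

Take the whole unit ball in dimension $k=o(n)$. The van Trees inequality on the inscribed cube gives $k/(t+\pi^2k)\le G(t)\le k/t$. So (A3) holds, and for atomless $K$ the cost in Theorem 2.3(b) is exactly $\bar e$.

If, in addition, the regressors are normal and $k\to\infty$, then

$$R_n(\mathcal S_{\alpha,r})\sim\frac{k}{nJ(r)}\qquad(\alpha=1,2,\infty) \tag{3.1}$$

Indeed, let $\lambda=J(s)$ and $\Sigma=\mathrm E\,\lambda xx'$. By Bessel's inequality, $\Sigma-(\mathrm E\lambda)\mathbb I$ has Frobenius norm at most $\sqrt2$. Hence $nG(n\lambda)\le\operatorname{tr}\Sigma^{-1}=k/\mathrm E\lambda+O(\sqrt k)$, and $\mathrm E\lambda\ge J(r)$ by convexity. The constant curve gives the lower bound. Thus a location limit like that of RKR holds here among all estimators, for any growth $k=o(n)$.

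### 3.2 Sparse Regression

In the same setting, let $\beta\in\mathbb R^p$ satisfy $|\beta|\le1$ and have at most $k$ nonzero entries, where $k/p\to0$ and $k\log(p/k)=o(n)$. Then $G(an)\sim2k\log(p/k)/(an)$. Confer Johnstone (2019; Chap. 8), whose block priors lie in the unit ball for large $n$. So (A3) holds, and for atomless $K$ the cost is again $\bar e$.

### 3.3 Hölder Classes

Let $K$ be uniform on $[0,1]^k$ with $k$ fixed, and let $\Theta$ be a ball in the Hölder space of any order $\beta>0$. The interpolation inequality $\|d\|_\infty\le C\|d\|^{2\beta/(2\beta+k)}$ gives (A2). The rate $G(t)\asymp t^{-2\beta/(2\beta+k)}$ gives (A3). All three theorems apply.

## 4 Lemmas and Proofs

The symbols $o$ and $O$ refer to $n\to\infty$. They may depend on constants that have been fixed, but are uniform in parameters, kernels, convex sets and priors. Put $\omega=\sup w$. By (A2) and Jensen's inequality, $\Theta$ has diameter at most $\omega$. We write $I(\,\cdot\,;\cdot\mid\cdot\,)$ for conditional mutual information, and $\operatorname{mmse}(\xi\mid D)=\mathrm E\|\xi-\mathrm E(\xi\mid D)\|^2$.

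### 4.1 Standard Tools

**Lemma 4.1** (a) *If $a\ge1$ and $\lambda_1\le a\lambda_2$, then $G(\lambda_2)\le aG(\lambda_1)$.*

(b) *If $\varepsilon^2\ge8G(t)>0$, an $\varepsilon$-separated subset of $\Theta$ has at most $4e^{tR^2}$ points in any ball of radius $R$.*

(c) *Consider a dominated experiment whose parameter $\vartheta$ determines $\theta\in\Theta$, and let $\Gamma(\vartheta)$ be bounded. Then $\inf_T\sup_\vartheta\{\mathrm E_\vartheta\|T-\theta\|^2-\Gamma(\vartheta)\}$ equals the supremum, over finitely supported priors, of the Bayes risk minus $\mathrm E\,\Gamma$.*

(d) *Let $\xi$ take finitely many values in $L_2(K)$. Let $V$ be a white noise observation of $\xi$ with constant precision $t$, independent of $D$ given $\xi$. Then*

$$\tfrac t2\operatorname{mmse}(\xi\mid D,V)\le I(\xi;V\mid D)\le\tfrac t2\operatorname{mmse}(\xi\mid D)$$

*Proof* (a) Put the center of the star at $0$. Observing $\theta$ with precision $\lambda_2$ amounts to observing $\theta/\sqrt a\in\Theta$ with precision $a\lambda_2$. So $G(\lambda_2)\le aG(a\lambda_2)\le aG(\lambda_1)$.

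(b) By Markov's inequality, $q$ such points can be told apart with minimax error probability at most $1/2$. The mutual information is at most $tR^2/2$. Fano's inequality gives $\frac12\log q\le tR^2/2+\log2$.

(c) Let $Q$ be a dominating probability. The estimators with values in $\overline{\operatorname{conv}}\,\Theta$ form a weakly compact convex subset of $L_2(Q;L_2(K))$. On it, each risk is convex and norm continuous, hence weakly lower semicontinuous. The minimax theorem of Fan (1953) applies.

(d) By Guo, Shamai and Verdú (2005), the derivative of the information in $t$ is half the current mmse. The latter decreases in $t$. ////

**Lemma 4.2** *Let $N$ be finite, and $\phi(z)=\log\sum_{\nu\in N}\pi(\nu)e^{z(\nu)}$ with weights $\pi\ge0$, not all zero. Let $X=\sum_iB_ia_i$, with independent signs $B_i$ and $a_i\in[-1,1]^N$. Let $Y$ be a Gaussian vector. Then, with a universal constant $C$,*

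$$|\mathrm E\phi(X)-\mathrm E\phi(Y)|\le\max|\mathrm EX-\mathrm EY|+\max|\operatorname{Cov}X-\operatorname{Cov}Y|+C\max_\nu\sum_i|a_i(\nu)|^3$$

*Proof* The function $\phi$ is 1-Lipschitz in the maximum norm. At the price of the first term, we may therefore equate the means and absorb them into $\pi$. So let $X=\sum\xi_ia_i$ with $\xi_i=B_i-\mathrm EB_i$, and let $Y$ be centered and independent of $X$.

Write $\langle\cdot\rangle$ for the average with weights proportional to $\pi e^z$, at $z=\sqrt tX+\sqrt{1-t}\,Y$. Then

$$\frac{d}{dt}\mathrm E\phi(z)=\sum_i\frac{\mathrm E\,\xi_i\langle a_i\rangle}{2\sqrt t}-\frac{\mathrm E\langle Y\rangle}{2\sqrt{1-t}}$$

As a function of $\xi_i$, the average $q=\langle a_i\rangle$ satisfies $q'=\sqrt t\,a_i^\top\phi''a_i$ and $|q''|\le8t\langle|a_i|^3\rangle$. The weights change by a bounded factor as $\xi_i$ varies in $[-2,2]$. Taylor's formula thus gives

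$$\mathrm E\,\xi_iq=\mathrm E\xi_i^2\,\mathrm Eq'+O\big(t\,\mathrm E\langle|a_i|^3\rangle\big)$$

With Gaussian integration by parts in the $Y$ term, the derivative becomes

$$\tfrac12\mathrm E\operatorname{tr}\big[\phi''(\operatorname{Cov}X-\operatorname{Cov}Y)\big]+O\Big(\mathrm E\Big\langle\sum_i|a_i|^3\Big\rangle\Big)$$

The entries of $\phi''$ have absolute sum at most 2. ////

### 4.2 A Preliminary Estimator

**Lemma 4.3** *Fix $\delta>0$. From $\lceil\delta n\rceil$ observations with an unknown smooth kernel, one can construct $\tilde\theta\in\Theta$ with $\mathrm E\|\tilde\theta-\theta\|^4=O(\rho^2)$. The same is possible from a white noise observation with precision $\delta n$.*

*Proof* The function $t\mapsto F_x[\tanh(\cdot+t)]$ is odd, increasing and 1-Lipschitz. By (2.2), its derivative on $[-\omega,\omega]$ is at least some fixed $a\in(0,1]$. For $\nu,\mu\in\Theta$, let $v=(\nu-\mu)/2$, let $\tilde v$ be $v$ clipped at $\pm\omega$, and put

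$$W(\nu,\mu)=\sum_i\tanh\big(y_i-\tfrac12(\nu+\mu)(x_i)\big)\,\tilde v(x_i)$$

Condition (A2) gives $\|\tilde v\|^2\ge\frac12\|v\|^2$. Each summand therefore has mean at least $\frac a2\|v\|^2-\|\theta-\nu\|\,\|v\|$. It is bounded by $\omega$ and has second moment at most $\|v\|^2$. By Bernstein's inequality, there is a fixed $b\in(0,1]$ such that

$$P\{W(\nu,\mu)\le0\}\le e^{-bn\|\nu-\mu\|^2}\qquad\text{if }\ \|\theta-\nu\|\le\tfrac a8\|\nu-\mu\| \tag{4.1}$$

In the white noise case, (4.1) holds with $W$ the log-likelihood ratio.

Take a maximal $\varepsilon$-separated subset of $\Theta$, where $\varepsilon^2=8G(bn/2)\le16\rho/b$. For each of its points $\nu$, let $D(\nu)$ be the largest distance to a net point $\mu$ with $W(\nu,\mu)\le0$. Let $\tilde\theta$ minimize $D$. Since $W$ is antisymmetric, $\|\tilde\theta-\nu\|\le D(\nu)$ for every net point $\nu$.

Choose $\nu$ within $\varepsilon$ of $\theta$. For $R\ge8\varepsilon/a$, (4.1) and Lemma 4.1(b) give

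$$P\{D(\nu)>R\}\le\int_R^\infty4e^{bnt^2/2}\;2bnt\,e^{-bnt^2}\,dt=8e^{-bnR^2/2}$$

Integrate, and use $1/n=O(\rho)$. ////

### 4.3 The Upper Bound

Let $F_x$ be smooth with score $\psi^F$, and let $\psi$ be bounded with bounded derivative. Integration by parts gives

$$F_x[\psi']=F_x[\psi\psi^F],\qquad F_x[2\psi'-\psi^2]\le\mathcal I(F_x) \tag{4.2}$$

with equality for $\psi=\psi^F$. In particular, $\mathcal I$ is convex.

**Proposition 4.4** (a) *Fix $l$. For convex sets $\mathcal U_1,\dots,\mathcal U_l$ of smooth kernels, there is an estimator $T$ such that, for every $j$,*

$$\operatorname{maxMSE}_n(T,\mathcal U_j)\le\sup_{F\in\mathcal U_j}G(n\mathcal I(F))+o(\rho)$$

(b) *Fix $\lambda_0>0$ and an odd function $\psi_0$ that is bounded together with two derivatives. Put $h_0=2\psi_0'-\psi_0^2$. There is an estimator $T$ such that, for every smooth kernel with $F[h_0]\ge\lambda_0$,*

$$\operatorname{maxMSE}_n(T,\{F\})\le G(nF[h_0])+o(\rho)$$

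*Proof*

**Step 1: a local Bayes problem.** In (a), let $\vartheta=(\theta,F,j)$ with $F\in\mathcal U_j$. In (b), let $\vartheta=(\theta,F)$. Let $\Gamma(\vartheta)=O(\rho)$ be the asserted bound without its remainder. By Lemma 4.1(c), it suffices to bound the Bayes risk of every finitely supported prior by $\mathrm E\Gamma+o(\rho)$.

Fix $\delta\in(0,\frac14)$, $M\ge1$ and $\gamma>0$. Put $n_0=\lceil\delta n\rceil$ and $m=n-2n_0$. Suppose that $\|\theta-\theta_0\|^2\le M\rho$ under the prior, for some nonrandom $\theta_0\in\Theta$. We shall show that the Bayes risk from $m+n_0$ observations is then at most

$$\frac nm\,\mathrm E\Gamma+\frac{C\gamma M}{\delta}\,\rho+o(\rho) \tag{4.3}$$

where $C$ depends only on $C_0$.

This suffices. For a general prior, compute $\tilde\theta$ of Lemma 4.3 from $n_0$ observations, and condition the posterior on the event $\|\theta-\tilde\theta\|^2\le M\rho$. Apply the Bayes estimator for the conditioned law to the other observations, or use $\tilde\theta$ if the event is null. This estimator lies within $\sqrt{M\rho}$ of $\tilde\theta$. So the complementary event contributes at most $4\,\mathrm E\|\tilde\theta-\theta\|^4/(M\rho)=O(\rho/M)$. Now let $n\to\infty$, $\gamma\to0$, $M\to\infty$ and $\delta\to0$, in this order.

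**Step 2: a net.** Put $d=\theta-\theta_0$. Choose $\tau=\tau_n\to0$ with $w(\sqrt{M\rho})=o(\tau)$. In the rest of this proof, a tilde denotes clipping at $\pm\tau$. For every $\nu\in\Theta-\theta_0$ with $\|\nu\|^2\le M\rho$, (A2) gives

$$\|\nu-\tilde\nu\|^2\le\tau^{-1}\int|\nu|^3dK=o(\rho)$$

By (A3) and Lemma 4.1(b), these functions contain, for each fixed $\varepsilon>0$, an $\varepsilon\sqrt\rho$-net of log-cardinality $O(n\rho)$. Let $\varepsilon\to0$ slowly enough. We obtain a net $N$, and a nearest point $\nu_0\in N$ to $d$, such that

$$\tau^2\log(2|N|)=o(n\rho),\qquad\|d-\nu_0\|=o(\sqrt\rho) \tag{4.4}$$

Consequently, the function $\zeta=|d-\tilde\nu_0|+\tilde\nu_0^2$ has norm $o(\sqrt\rho)$.

For random arrays indexed by $N$ or $N^2$, write $U_1\approx U_2$ if $\mathrm E\max|U_1-U_2|=o(n\rho)$.

**Step 3: calibration.** Let $z_i=y_i-\theta_0(x_i)=d(x_i)+u_i$, and let $\mathcal M_i$ be generated by the first $i$ pairs $(x,|z|)$. Let $\mathcal G_i$ be any of the filtrations $\mathcal M_i$, $\ \sigma(j)\vee\mathcal M_i$, $\ \sigma(\vartheta)\vee\mathcal M_i$. Suppose that $h_i(x,u)$ is $\mathcal G_{i-1}$-measurable, even in $u$, and bounded and Lipschitz in $u$ with fixed constants. Then

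$$\sum_{i\le m}\tilde\nu(x_i)\tilde\mu(x_i)\,h_i(x_i,z_i)\ \approx\ \int\nu\mu\sum_{i\le m}\mathrm E(F\mid\mathcal G_{i-1})[h_i]\,dK \tag{4.5}$$

Indeed, the $i$th summand on the left is $\mathcal G_i$-measurable, because $h_i$ is even. Its conditional mean differs from the $i$th term on the right for two reasons. The shift by $d$ contributes $O(\tau M\rho)$, and the clipping contributes $o(\rho)$. The summands are $O(\tau^2)$, with conditional variances $O(\tau^2\rho)$. By Bernstein's inequality for martingales, the centered sums have an expected maximum of order

$$\sqrt{n\rho\,\tau^2\log(2|N|)}+\tau^2\log(2|N|)=o(n\rho)$$

This proves (4.5). Taking $h_i=1$ yields

$$\mathrm E\max_\nu\sum_i\tilde\nu(x_i)^2=O(n\rho) \tag{4.6}$$

**Step 4: the score statistic.** The forecast $\bar F_i=\mathrm E(F\mid\mathcal M_{i-1})$ is a smooth kernel. Let $\psi_i(x,\cdot)$ be its score, and put

$$\Lambda=\sum_{i\le m}\mathcal I(\bar F_i),\qquad S(\nu)=\sum_{i\le m}\psi_i(x_i,z_i)\,\tilde\nu(x_i)=\sum_{i\le m}B_i\,p_i\,\tilde\nu(x_i)$$

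where $B_i=\operatorname{sign}z_i$ and $p_i=\psi_i(x_i,|z_i|)$. Given $\vartheta$ and $\mathcal M_m$, the $p_i$ are constants, and the $B_i$ are independent with means

$$\beta_i=\tanh\Big(\frac12\log\frac{f_{x_i}(|z_i|-d(x_i))}{f_{x_i}(|z_i|+d(x_i))}\Big)$$

As a function of $d(x_i)$, this expression has two bounded derivatives. Hence

$$|\beta_i|=O(|d(x_i)|),\qquad\beta_i=\psi^F(x_i,|z_i|)\,\tilde\nu_0(x_i)+O(\zeta(x_i))$$

We claim that

$$\mathrm E(S(\nu)\mid\vartheta,\mathcal M_m)\approx\int\nu\nu_0\Lambda\,dK,\qquad\operatorname{Cov}(S(\nu),S(\mu)\mid\vartheta,\mathcal M_m)\approx\int\nu\mu\Lambda\,dK \tag{4.7}$$

In the mean, the term with $\zeta$ is negligible, by the Cauchy–Schwarz inequality and (4.6). For the remaining term, apply (4.5) twice with $\sigma(\vartheta)\vee\mathcal M_i$ and once with $\mathcal M_i$, and use (4.2):

$$\sum_i(\tilde\nu\tilde\nu_0\,\psi_i\psi^F)(x_i,z_i)\approx\int\nu\nu_0\sum_iF[\psi_i']\,dK\approx\sum_i(\tilde\nu\tilde\nu_0\,\psi_i')(x_i,z_i)\approx\int\nu\nu_0\Lambda\,dK$$

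The random point $\nu_0$ may be inserted because (4.5) is uniform over $N^2$.

The covariance equals $\sum_ip_i^2(1-\beta_i^2)\tilde\nu(x_i)\tilde\mu(x_i)$. Its part with $\beta_i^2$ is $O(\tau^2\sum d(x_i)^2)$, hence negligible. The rest is covered by (4.5) with $h_i=\psi_i^2$. This proves (4.7).

**Step 5: a sufficient precision.** In (a), let $F_i^*=\mathrm E(F\mid j,\mathcal M_{i-1})\in\mathcal U_j$, and let $h_i=2\psi'-\psi^2$ with $\psi$ the score of $F_i^*$. In (b), let $F_i^*=F$ and $h_i=h_0$. Define

$$\Lambda^*=\Lambda+\sum_{i\le m}\big(F_i^*[h_i]-\bar F_i[h_i]\big)$$

Apply (4.5) with the filtration that defines $F_i^*$, and also with $\mathcal M_i$. In (a), the second application is made separately for each of the at most $l$ values of $j$. It follows that

$$\int\nu\mu\Lambda^*dK\approx\int\nu\mu\Lambda\,dK$$

By (4.2), $\Lambda^*\ge\sum_iF_i^*[h_i]$ pointwise. In (a), this sum is $\sum_i\mathcal I(F_i^*)\ge m\,\mathcal I(m^{-1}\sum_iF_i^*)$, and the average kernel belongs to $\mathcal U_j$. In (b), the sum is $mF[h_0]$. In both cases Lemma 4.1(a) gives

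$$G(\Lambda^*)\le\frac nm\,\Gamma(\vartheta) \tag{4.8}$$

The function $\Lambda^*$ depends on $\vartheta$. So draw $\vartheta^\circ$ from the law of $\vartheta$ given $\mathcal M_m$, conditionally independently of everything else. Let $\Lambda^\circ$ be $\Lambda^*$ evaluated at $\vartheta^\circ$. Jointly with the pairs $(x_i,|z_i|)$, the variables $\vartheta^\circ$ and $\vartheta$ have the same law. Therefore (4.7) holds with $\Lambda^\circ$ in place of $\Lambda$, and (4.8) holds for $\Lambda^\circ$ and $\vartheta^\circ$.

**Step 6: an auxiliary observation.** Let $D_0$ denote the first $m$ observations. Let $V$ be a white noise observation of $\nu_0$ with precision $\gamma n$, independent noise, and log-likelihood $\ell$. Let $\pi$ be the law of $\nu_0$ given $\mathcal M_m$, and define the probability weights

$$\Pi_S(\nu)\propto\pi(\nu)\exp\Big(S(\nu)-\tfrac12\int\nu^2\Lambda^\circ dK\Big)$$

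Among all laws for $V$ that are functions of $(D_0,\vartheta^\circ)$, the true predictive law has the least mean Kullback–Leibler divergence from $\mathcal L(V\mid\nu_0)$. Moreover, $\vartheta^\circ$ is independent of $(\nu_0,V)$ given $D_0$. Thus

$$I(\nu_0;V\mid D_0)\le\mathrm E\Big[\ell(\nu_0)-\log\sum_\nu\Pi_S(\nu)e^{\ell(\nu)}\Big] \tag{4.9}$$

Let $Y$ be a further white noise observation of $\nu_0$, with precision $\Lambda^\circ$. The logarithm in (4.9) is a difference of two functions of $S$ of the kind in Lemma 4.2. Apply that lemma to both, conditionally on $(\vartheta,\mathcal M_m,\vartheta^\circ,V)$. Means and covariances are controlled by (4.7), and the cubic term has expectation $O(\tau n\rho)$ by (4.6). So replacing $S$ by $Y$ changes the right side of (4.9) by $o(n\rho)$.

Now $\Pi_Y$ is the exact posterior of $\nu_0$ given $(\mathcal M_m,\vartheta^\circ,Y)$. After the replacement, the right side therefore equals $I(\nu_0;V\mid\mathcal M_m,\vartheta^\circ,Y)$. Since $N\subset\Theta-\theta_0$, the Bayes risk from $Y$, given $(\mathcal M_m,\vartheta^\circ)$, is at most $G(\Lambda^\circ)$. We apply Lemma 4.1(d) on both sides, use (4.8), and divide by $\gamma n/2$:

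$$\operatorname{mmse}(\nu_0\mid D_0,V)\le\frac nm\,\mathrm E\Gamma+o(\rho) \tag{4.10}$$

**Step 7: removal of the auxiliary observation.** Let $Z_1,\dots,Z_{n_0}$ be the remaining pairs $(x,z)$, and $D_q=(D_0,Z_1,\dots,Z_q)$. By the chain rule,

$$\sum_qI(V;Z_{q+1}\mid D_q)\le I(V;\nu_0)\le\tfrac12\gamma nM\rho,\qquad\sum_qI(\nu_0;Z_{q+1}\mid D_q)\le\log|N|$$

For some $q<n_0$, both summands are at most twice their averages. With $D=D_q$ and $Z=Z_{q+1}=(x,z)$, this and (4.4) give

$$I(V;Z\mid D)\le\gamma M\rho/\delta,\qquad\tau^2\,I(\nu_0;Z\mid D)=o(\rho) \tag{4.11}$$

The function $a=F[\tanh']$ is bounded below by some $a_0>0$ that depends only on $C_0$. By symmetry and Taylor's formula,

$$\mathrm E(\tanh z\mid x,\vartheta)=a(x)\tilde\nu_0(x)+O(\zeta(x)),\qquad\mathrm E(\tanh'z\mid x,\vartheta)=a(x)+O(|d(x)|)$$

Put $\bar a=\mathrm E(a\mid D)$ and $\hat a=\mathrm E(a\mid D,\nu_0)=\mathrm E(a\mid D,\nu_0,V)$. The second expansion and Pinsker's inequality give

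$$\mathrm E\|\hat a-\bar a\|^2=O\big(I(\nu_0;Z\mid D)+\rho\big)$$

By (4.11), $\mathrm E\|(\hat a-\bar a)\tilde\nu_0\|^2=o(\rho)$. The first expansion therefore yields

$$\mathrm E(\tanh z\mid x,\mathcal H)=\bar a(x)\,\mathrm E(\nu_0(x)\mid\mathcal H)+o(\sqrt\rho)$$

in root mean square, both for $\mathcal H=\sigma(D)$ and for $\mathcal H=\sigma(D,V)$. By Pinsker's inequality, the two left sides differ in mean square by at most $2I(V;Z\mid D)$. Hence

$$\operatorname{mmse}(\nu_0\mid D)-\operatorname{mmse}(\nu_0\mid D,V)=\mathrm E\big\|\mathrm E(\nu_0\mid D,V)-\mathrm E(\nu_0\mid D)\big\|^2\le\frac{4\gamma M}{a_0^2\delta}\,\rho+o(\rho)$$

Together with (4.10) and (4.4), this proves (4.3). ////

### 4.4 Smoothing The Gross Errors

Let $g_\sigma$ be the centered logistic law of scale $\sigma$.

**Lemma 4.5** *Let $\eta>0$. There are $\sigma>0$, a finite set $\mathcal C$ containing any prescribed $c_0>0$, and odd functions $\psi^c$, $c\in\mathcal C$, bounded together with two derivatives, with the following properties. Put $h^c=2(\psi^c)'-(\psi^c)^2$. For $s\le\bar s$ and every symmetric law $F\ge(1-s)\Phi$,*

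$$F[h^c]\wedge(F*g_\sigma)[h^c]\ge J_c(s)-\eta,\qquad\max_{c\in\mathcal C}J_c(s)\ge J(s)-\eta$$

*Moreover, $F*g_\sigma$ satisfies* (2.2) *with some $C_0=C_0(\sigma,\bar s)$, and $\mathcal I(F*g_\sigma)\ge J(s)-2\eta$.*

*Proof* The set $\mathcal C$ exists by continuity of $J$ and compactness of $[0,\bar s]$. Let $\psi^c$ be a symmetric mollification of $\psi_c$. It is increasing and bounded by $c$, so $h^c\ge-c^2$. Both $\Phi[h^c]$ and $(\Phi*g_\sigma)[h^c]$ exceed $A(c)-\eta$ if first the mollification, and then $\sigma$, is small enough. This gives the first inequality.

Each derivative of the logistic density is bounded by a multiple of that density, and convolution preserves such bounds. The mass condition in (2.2) comes from the normal part. The last assertion follows from (4.2). ////

### 4.5 The Lower Bound

**Proposition 4.6** *Let $F$ be smooth, or let $F_x=F^{s(x)}$ for a radius curve $s$. Then $R_n(\{F\})\ge G(n\mathcal I(F))-o(\rho)$.*

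*Proof* Put $\lambda=\mathcal I(F)$. Let $t$ be a centered variable with finitely many values, independent of $u\sim F_x$. We first show that, for every $\eta>0$,

$$\big|I(t;t+u)-\tfrac12\lambda(x)\,\mathrm Et^2\big|\le\eta\,\mathrm Et^2+C_\eta\,\mathrm E|t|^3 \tag{4.12}$$

The divergence of $F_x(\cdot-v)$ from $F_x$ is $\frac12\lambda(x)v^2+O(|v|^3)$. For smooth laws this is Taylor's formula. For $F^s$, the second derivative of the divergence is $F^s([-c-v,c-v])=J(s)+O(|v|)$. The information is at most the mean of this divergence at $v=t$, which gives the upper estimate.

For the lower estimate, choose an odd $\psi$, bounded together with two derivatives, such that $F_x[2\psi'-\psi^2]\ge\lambda(x)-2\eta$. The score will do in the smooth case, and Lemma 4.5 provides $\psi$ otherwise. Let $t^\circ$ be an independent copy of $t$, and let a hat denote clipping at $\pm1$. The variational inequality for the divergence gives

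$$I(t;t+u)\ge\mathrm E\,\hat t\,\psi(t+u)-\mathrm E\big(e^{\hat t^\circ\psi(t+u)}-1\big)=\tfrac12F_x[2\psi'-\psi^2]\,\mathrm Et^2+O(\mathrm E|t|^3)$$

Here we used $|\mathrm E\hat t|\le\mathrm E|t|^3$ and $\mathrm Et^2\,\mathrm E|t|\le\mathrm E|t|^3$. This proves (4.12).

Now fix $\delta>0$ and a finitely supported prior on $\Theta$. Besides $Z_i=(x_i,y_i)$, introduce white noise observations $Y_1,\dots,Y_n$ with precision $\lambda$, and $Y_0,V$ with precision $\delta n$. All are independent given $\theta$.

Let $D$ be a subcollection that contains $Y_0$, but neither $Z_i$ nor $Y_i$. Let $\theta^\circ$ be an independent posterior draw given $D$, and $t=\theta-\mathrm E(\theta\mid D)$. Lemma 4.3, applied to $Y_0$, gives $\mathrm E\|\theta-\theta^\circ\|^4=O(\rho^2)$. By Jensen's inequality and (A2),

$$\mathrm E\|t\|^4=O(\rho^2),\qquad\mathrm E\int|t|^3dK\le\mathrm E\,w(\|\theta-\theta^\circ\|)\,\|\theta-\theta^\circ\|^2=o(\rho)$$

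Since $\eta$ is arbitrary in (4.12), we get

$$I(\theta;Z_i\mid D)=\tfrac12\mathrm E\int\lambda t^2dK+o(\rho)$$

The same formula holds for $Y_i$. Indeed, that information equals $\frac12\mathrm E\int\lambda t^2dK$ minus the mean divergence of the centered predictive law from pure noise. This divergence is at most the $\chi^2$-distance $\mathrm E(\exp\int\lambda tt^\circ dK\mid D)-1$, where $t^\circ=\theta^\circ-\mathrm E(\theta\mid D)$. The exponent is bounded and centered, so the mean of this distance is $O(\mathrm E\|t\|^4)=o(\rho)$.

Replace the $Z_i$ by the $Y_i$ one at a time. By the chain rule,

$$I(\theta;Z_1,\dots,Z_n\mid D)=I(\theta;Y_1,\dots,Y_n\mid D)+o(n\rho)$$

for $D=Y_0$ and for $D=(Y_0,V)$. Subtracting the two relations gives

$$I(\theta;V\mid Y_0,Z_1,\dots,Z_n)=I(\theta;V\mid Y_0,Y_1,\dots,Y_n)+o(n\rho)$$

By Lemma 4.1(d),

$$\operatorname{mmse}(\theta\mid Z_1,\dots,Z_n)\ge\operatorname{mmse}(\theta\mid Y_0,\dots,Y_n,V)-o(\rho)$$

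The data on the right have total precision $n(\lambda+2\delta)$. Take the supremum over priors, use Lemma 4.1(c) and (a), and let $\delta\to0$. ////

### 4.6 Proofs Of The Theorems

By Lemma 4.1(a), all Gaussian risks below are of exact order $\rho$. So a remainder $o(\rho)$ amounts to a factor $1+o(1)$. Write $G^*(\mathcal S)=\sup_{s\in\mathcal S}G(nJ(s))$.

**Proof of Theorem 2.1** Both lower bounds follow from Proposition 4.6. The upper bound in (b) is Proposition 4.4(a) with $l=1$.

For (a), add independent noise of law $g_\sigma$ to the responses. By Lemma 4.5, this turns $\mathcal U(\mathcal S)$ into a convex set of smooth kernels. Each of them has information at least $J(s)-2\eta$ for some $s\in\mathcal S$. Proposition 4.4(a) yields an estimator with maximum risk at most $(1+O(\eta))G^*(\mathcal S)+o(\rho)$. Averaging it over the added noise does not increase its risk. Let $\eta\to0$ slowly. ////

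**Proof of Theorem 2.2** All values of $G^*$ lie in $[\rho,\rho/J(\bar s)]$. Cover this interval by a grid of mesh $\eta\rho$. For each nested family and each grid point, form the union of those members whose $G^*$ does not exceed that point. The unions are convex and obey the same bound on $G^*$. Their number does not depend on $n$.

Smooth as in the preceding proof, and apply Proposition 4.4(a) to all nonempty unions at once. The resulting estimator has maximum risk at most $G^*(\mathcal S)+O(\eta)\rho+o(\rho)$ on every member $\mathcal S$ of every family. Let $\eta\to0$ slowly, and compare with Theorem 2.1(a). ////

**Proof of Theorem 2.3** By Lemma 4.1(a), condition (A3) also holds at sample size $n'$. So Theorem 2.1(a) gives, uniformly in $s$,

$$R_n(s)\sim G(nJ(s)),\qquad R_{n'}(s)\sim G(nJ(s)/\bar e) \tag{4.13}$$

*Upper bounds.* Smooth the errors, and apply Proposition 4.4(b) with $h_0=h^{c_0}$. By Lemma 4.5 and (2.5), every $F\in\mathcal U(s)$ satisfies $(F*g_\sigma)[h_0]\ge J(s)/\bar e-\eta$. Letting $\eta\to0$ slowly, we obtain one estimator $T$ with

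$$\operatorname{maxMSE}_n(T,s)\le G(nJ(s)/\bar e)+o(\rho)\le\bar e\,G(nJ(s))+o(\rho)$$

for all curves $s$. In view of (4.13), both upper bounds follow.

*Lower bounds.* Fix $n$ and an estimator $T$, which we may assume to take values in $\overline{\operatorname{conv}}\,\Theta$. Split $\mathcal X$ into $q$ cells of mass $1/q$. Independently on each cell, let $s$ take one of the values $s_l,s_u$, with mean $s_0$. Write $F^{s_0}=(1-s_0)\Phi+s_0H$, and use the kernel

$$F_x=(1-s(x))\Phi+s(x)H$$

which belongs to $\mathcal U(s)$. Unless two regressors share a cell, the errors, averaged over $s$, are i.i.d. $F^{s_0}$. The averaged law of the sample is thus within $n^2/q$, in total variation, of its law under $F^{s_0}$. For a suitable $\theta$ and all large $q$, the average risk of $T$ is therefore at least $R_n(\{F^{s_0}\})-\rho/n$.

Next consider the statistician who knows $s$. For $a\in\{1,1/\bar e\}$, the function $\lambda_q=anJ(s)$ has the constant mean $\lambda=an\bar J(s_0)=an\bar eJ(s_0)$. For each $g\in L_1(K)$, the variance of $\int g\lambda_q\,dK$ tends to zero as $q\to\infty$.

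Let $E\subset L_2(K)$ be a finite-dimensional subspace. Under precision $\lambda_q$, the mean and covariance of $Y|_E$ converge in probability to those under $\lambda$. The convergence is uniform on the compact set $\Theta$, and so the laws converge uniformly in total variation. Under $\lambda$, the independent remainder $Y|_{E^\perp}$ is within $\sqrt\lambda\,\sup_\Theta\operatorname{dist}(\theta,E)$ of pure noise in total variation. This bound can be made arbitrarily small by the choice of $E$. Since the loss is bounded,

$$G(anJ(s))\le G\big(an\bar eJ(s_0)\big)+\rho/n\qquad(a=1,\ 1/\bar e) \tag{4.14}$$

holds with probability tending to one as $q\to\infty$.

For large $q$, some realization $s$ therefore satisfies both (4.14) and

$$\operatorname{maxMSE}_n(T,s)\ge R_n(\{F^{s_0}\})-2\rho/n\ge G(nJ(s_0))-o(\rho)$$

The last step is Proposition 4.6. Now (4.13) and (4.14) with $a=1/\bar e$ complete the proof of (a). With $a=1$, they bound the ratio in (b) from below by

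$$(1-o(1))\,\frac{G(nJ(s_0))}{G(n\bar eJ(s_0))}$$

Under the additional hypothesis, this tends to $\bar e$. ////

## 5 Tabulated Inefficiencies And Least Favorable Radii

For $s_l=0$, the equations (2.5) read

$$\frac{c_0^2}{A(c_0)}=\frac{1-s_u-J(s_u)}{s_u},\qquad\bar e=\frac1{A(c_0)}$$

where $A(c)=2\Phi(c)-1+2c\varphi(c)-2c^2\Phi(-c)$. The rounded solutions are as follows.

| $s_u$ | $J(s_u)$ | $c_0$ | $s_0$ | $\bar e$ |
|---|---|---|---|---|
| 0.10 | 0.671 | 1.48 | 0.040 | 1.051 |
| 0.25 | 0.417 | 1.08 | 0.117 | 1.145 |
| 0.50 | 0.169 | 0.68 | 0.300 | 1.414 |

Since $J(s)\sim\frac2\pi(1-s)^2$ as $s\to1$, while $\bar J(s)\ge1-s/s_u$, the factor $\bar e$ tends to infinity as $s_u\to1$. Unlike the 18.1% of RKR, it has no bound over the full range of radii.
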